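\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\hZ}{\widehat{Z}}

\begin{document}

\begin{center}
{\Large \textbf{Normalizing Constant Estimation for Partially Observed Diffusions:\\[2pt] the Optimal Cost in Time and Accuracy}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the work needed to estimate the marginal likelihood of $n$ noisy observations of a $d$-dimensional elliptic diffusion with Lipschitz coefficients. We construct an online estimate that is both strictly positive and unbiased for the continuous-time model. For fixed $n$, the multilevel estimates of Jasra, Kamatani, Osei and Zhou reach a mean square error (MSE) of $\varepsilon^2$ with work $\cO(\varepsilon^{-2.5})$. Under their hypotheses ours needs $\cO(\varepsilon^{-2d/(d+2)-\eta})$, for any $\eta>0$. Our main result concerns long records. Suppose that the diffusion is dissipative and that the observation density is Lipschitz in the state and has smoothness $s\geq0$ in the $m$-dimensional observation. Then, up to a factor $(n/\varepsilon)^\eta$, a relative MSE of $\varepsilon^2$ costs
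$$
n+\min\big\{(n/\varepsilon)^{2D/(D+2)},\; n\,(n/\varepsilon^2)^{d/(d+2)}\big\},\qquad D=d+m/s,
$$
and no randomized algorithm does better in the worst case. This cost is always subquadratic in $n$, and it is linear in $n$ exactly when $D\leq2$.
\end{abstract}

\section{Introduction}

A diffusion in $\bbR^d$ is observed with noise at times $1,\dots,n$, and one wants the likelihood $Z_n$ of the observations as they arrive. This is the normalizing constant of the filter. It is used to compare models, and a non-negative unbiased estimate of it is the input to pseudo-marginal Markov chain Monte Carlo \cite{ar}. The work depends on two quantities, the accuracy $\varepsilon$ and the length $n$ of the record.

Jasra, Kamatani, Osei and Zhou \cite{jkoz} derived two estimates of $Z_n$ from the multilevel particle filter of \cite{jklz}. The first is unbiased for an Euler approximation of the model, but can be negative. The second is non-negative and biased. For fixed $n$, both reach an MSE of $\varepsilon^2$ with work $\cO(\varepsilon^{-2.5})$. The dependence on $n$ was left open, with the conjecture that the sample sizes should grow linearly in $n$. This would make the total work at least quadratic in $n$.

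The rate in $\varepsilon$ has since been improved. The variance bound of \cite{cfjlv} for level differences leads to work $\cO(\varepsilon^{-2}\log(\varepsilon)^2)$, and \cite{jmo,zj} obtain that order for the filter. Blanchet, Jin and Liu \cite{bjl} simulate elliptic diffusions with $C^1_b$ coefficients exactly, at finite expected cost. A bootstrap filter that uses their sampler gives a non-negative unbiased estimate with work $\cO(\varepsilon^{-2})$. When a variance bound linear in time holds, as in \cite{cdg,whiteley}, such a filter needs work $\cO(n^2\varepsilon^{-2})$ for a relative MSE of $\varepsilon^2$. Rates faster than the Monte Carlo rate are known for sequential quasi-Monte Carlo with a tractable transition and fixed $n$ \cite{gc}, and for forward expectations of smooth diffusions \cite{bhnu}. In \cite{ddp}, sample sizes sublinear in $n$ are shown to suffice for likelihood \emph{ratios} in random effects models, with numerical evidence for state-space models.

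In this article we determine the optimal exponents in $n$ and $\varepsilon$ jointly, counting arithmetic as well as function evaluations. They are attained by an online estimate which is positive and has no bias of any kind. For fixed $n$ it needs only the hypotheses of \cite{jkoz}, and in fact less. For long records we add a dissipativity condition, and the work is then subquadratic in $n$ in every dimension. For example, if the state and the observation are scalar and the observation density is Lipschitz in both, the work is $\cO((n/\varepsilon)^{1+\eta})$, essentially the square root of that of a particle filter with exact transitions.

The method splits the transition kernel into a part of very low rank, tabulated once for all time steps, and a remainder that can be sampled with almost surely small weights. Several ingredients are borrowed. Separating a main part and sampling the remainder goes back to Bakhvalov \cite{bak}, as do the exponent $2d/(d+2)$ for Lipschitz integrands and the use of random bumps in lower bounds. See \cite{hm} for integral equations and \cite{phc} for a similar hybrid iteration in physics. Randomized parametrix series come from \cite{bk,ak}, and are used with bounded weights in \cite{bjl}. We also use random levels as in \cite{rg}, the argument behind the multiplicativity of approximation numbers \cite{pietsch}, an invariant cone in the spirit of \cite{birkhoff}, and the antichain argument of \cite{erdos}.

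Section \ref{sec:setup} gives the model and the measure of work. Section \ref{sec:alg} describes the algorithm and the estimate. Section \ref{sec:theo} states the theorems and analyses the cost. The proofs are in the appendix.

\section{Set Up}\label{sec:setup}

\subsection{Model}

Let $W$ be a $d$-dimensional Brownian motion and
$$
dX_t=a(X_t)dt+b(X_t)dW_t .
$$
The initial point is given, and after a translation $X_0=0$. Let $P$ be the transition kernel over unit time. Given the signal, the observations are independent and the $k$-th has density $G(X_k,\cdot)$. The data $y_1,y_2,\dots$ form an arbitrary fixed sequence in a set $\mathsf Y\subseteq\bbR^m$. Put
$$
G_k=G(\cdot,y_k),\qquad Q_k(x,dx')=P(x,dx')G_k(x'),\qquad Z_n=\delta_0Q_1\cdots Q_n(1),\qquad Z_0=1 .
$$
The following assumptions involve a known constant $c>1$.
\begin{itemize}
\item[(\textbf{A1})] The coefficients $a$ and $b$ are $c$-Lipschitz, $|a(0)|+|b(0)|\leq c$, and $bb^T\geq c^{-1}I$.
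\item[(\textbf{A2})] For each $y\in\mathsf Y$, the function $G(\cdot,y)$ is $c$-Lipschitz, takes values in $[0,c]$, and is at least $c^{-1}$ on $\sI=[0,1]^d$.
\end{itemize}
These follow from the hypotheses of \cite{jkoz}, where in addition $a,b\in C^2$ and the lower bound on $G$ holds on all of $\bbR^d$. For long records we use two more assumptions.
\begin{itemize}
\item[(\textbf{A3})] For all $x$, $|b(x)|\leq c$ and $x\cdot a(x)\leq c-|x|^2/c$.
\item[(\textbf{A4})] Either $s=0$, in which case nothing is assumed, or $s>0$, $\mathsf Y=[0,1]^m$ and $\|G(x,\cdot)\|_{C^s}\leq c$ for all $x$.
\end{itemize}
The $C^s$ norm is the maximum of the suprema of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of those of top order. Thus $s=1$ means Lipschitz. We set $D=d+m/s$. When $s=0$ we read $\rho^{-m/s}$ as $\infty$, $2D/(D+2)$ as $2$, and $2/(D+2)$ as $0$.

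\subsection{Work}

We use the real-number model. One unit is charged for an arithmetic operation, a comparison, a floor, a square root, an exponential, a logarithm, a memory access or a uniform random number. One unit is also charged for reading an observation and for evaluating $a$, $b$ or $G$ at a point. All preprocessing is included.

Constants denoted by $C$ may change from line to line. They may depend on $a,b,c,d,m,s$ and on a fixed exponent $\eta$. They never depend on $G$ or the data, and they depend on $n$ only when this is stated.

\section{A Filter with Signed Corrections}\label{sec:alg}

\subsection{Samplers}

A \emph{sampler} for a signed kernel $K$ is a randomized procedure which, given $x$, returns $(w,x')\in\bbR\times\bbR^d$ with $\bbE[wf(x')]=Kf(x)$ for all bounded measurable $f$. Its \emph{cost} is the supremum over $x$ of its expected work. Samplers for signed measures are defined in the same way. All bounds on weights below hold almost surely. If $V>0$ and $|w|V(x')\leq B$, then $|K|V(x)\leq B$, and the defining identity extends to $|f|\leq V$.

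A product of kernels is sampled by running the samplers in turn and multiplying the weights. A sum is sampled by choosing one term at random and dividing the weight by the probability of that choice. For finite sums the choice is uniform unless stated otherwise.

\subsection{Splitting the Kernel}

Write $\br{x}=(1+|x|^2)^{1/2}$. We treat two cases together, each with its own weight functions.
\begin{itemize}
\item[(F)] The horizon $n$ is fixed and $V_k(x)=\br{x}^{(n-k+1)q}$ for $0\leq k\leq n$, where $q=q(d,\eta)$ is large. Constants may depend on $n$.
\item[(L)] (A3) holds and $V_k(x)=V(x)=e^{\br{x}/2}$ for all $k\geq0$.
\end{itemize}

\begin{prop}\label{prop:split}
Assume (A1) and let $\eta\in(0,1]$. In either case there is a $C$ with the following property. For $\rho\in(0,1]$ and $\beta=C\rho^{-\eta}$, one can compute, with work $\beta\rho^{-d}$, a signed kernel
$$
\wt P(x,\cdot)=\sum_{j=1}^r e_j(x)\lambda_j,\qquad r\leq\beta,
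$$
such that for every $k\geq1$ (with $k\leq n$ in case (F)):
\begin{itemize}
\item[(i)] The $e_j$ and the densities of the $\lambda_j$ are tabulated step functions on a common lattice of cubes of side at most $\rho$. They vanish outside a box containing at most $\beta\rho^{-d}$ cubes.
\item[(ii)] There are points $z_j$ such that $|e_j(x)|V_k(z_j)\leq\beta V_{k-1}(x)$, and $\lambda_j$ has a sampler of cost $\beta$ with $|w|V_k(x')\leq\beta V_k(z_j)$.
\item[(iii)] $P-\wt P$ has a sampler of cost $\beta$ with $|w|V_k(x')\leq C\rho V_{k-1}(x)$.
\end{itemize}
\end{prop}

The proof is in Appendix \ref{app:split}. The tables have about $\rho^{-d}$ entries, but the rank and the cost of one sample are only $\cO(\rho^{-\eta})$.

\subsection{Identity and Algorithm}

Let $[x]$ be the centre of the lattice cube containing $x$. If $s=0$, put $\wt G_k(x)=G([x],y_k)$ and call $y_k$ a node. If $s>0$, divide $\mathsf Y$ into $\lceil\rho^{-1/s}\rceil^m$ equal cubes. On the cube containing $y_k$, interpolate $G([x],\cdot)$ at equally spaced nodes by a polynomial of degree $\lceil s\rceil$ in each variable, and let $\wt G_k(x)$ be its value at $y_k$. In both cases $|G_k-\wt G_k|\leq C\rho$, and $\wt G_k$ is a linear combination of boundedly many functions $G([\cdot],v)$ with $v$ a node.

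With $\wt Q_k(x,dx')=\wt P(x,dx')\wt G_k(x')$ we have
\begin{equation}\label{eq:id}
(Q_k-\wt Q_k)(x,dx')=(P-\wt P)(x,dx')\,G_k(x')+\sum_{j=1}^re_j(x)\lambda_j(dx')\,(G_k-\wt G_k)(x').
\end{equation}
Proposition \ref{prop:split} therefore provides a sampler for $Q_k-\wt Q_k$. The algorithm propagates signed measures of the form
$$
\mu_k=\sum_{j=1}^r u_k^j\,\wt G_k\lambda_j+\frac1N\sum_{i=1}^Nw_k^i\,\delta_{x_k^i}.
$$
To sample $\mu_k$, toss a fair coin. On heads, choose $i$ uniformly and return $(2w_k^i,x_k^i)$. On tails, choose $j$ uniformly, draw $(w,x)$ from the sampler of $\lambda_j$, and return $(2ru_k^j\wt G_k(x)w,\,x)$.

\medskip
\noindent\textbf{Initialize} $u_0^j=0$, $\wt G_0=0$, $w_0^i=1$ and $x_0^i=0$, so that $\mu_0=\delta_0$. \textbf{For} $k=1,2,\dots$:
\begin{itemize}
\item[(i)] Set $u_k^j=\mu_{k-1}(e_j)$ for $j=1,\dots,r$.
\item[(ii)] Independently for $i=1,\dots,N$, draw $(w,x)$ from the sampler of $\mu_{k-1}$, and then $(w',x')$ from the sampler of $Q_k-\wt Q_k$ at $x$. Set $w_k^i=ww'$ and $x_k^i=x'$.
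\end{itemize}
The first sum in $\mu_k$ equals $\mu_{k-1}\wt Q_k$. The particles estimate only the correction $\mu_{k-1}(Q_k-\wt Q_k)$.

\subsection{Estimation of Normalizing Constants}\label{sec:est}

The estimate is
$$
\hZ_k=\mu_k(1).
$$
Put $e_0=1$. Step (i) and the estimate need the integrals $\lambda_j(\wt G_ke_{j'})$ for $1\leq j\leq r$ and $0\leq j'\leq r$. The matrix of these integrals is a linear combination of boundedly many matrices
$$
\Xi(v)=\big(\lambda_j(G([\cdot],v)\,e_{j'})\big)_{j,j'} .
$$
We compute $\Xi(v)$ exactly, with work $C\beta^3\rho^{-d}$, when the node $v$ is first needed. If $s>0$ we store it in a balanced search tree for later use. At most $C\min\{n,\rho^{-m/s}\}$ matrices are computed up to time $n$. The rest of a time step has expected work $C\beta^2N$. The total expected work up to time $n$ is therefore at most
\begin{equation}\label{eq:work}
C\beta^3\big(nN+\rho^{-d}\min\{n,\rho^{-m/s}\}\big).
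\end{equation}

\section{Theoretical Results}\label{sec:theo}

\subsection{Main Theorems}

Fix $\eta\in(0,1]$, and run the algorithm with Proposition \ref{prop:split} applied to $\eta/12$. Expectations refer to the randomness of the algorithm.

\begin{theorem}\label{thm:fixed}
Assume (A1-2). For any $n\geq1$ there are $C(n)<\infty$ and $\bar\rho(n)>0$ such that, for $\rho\leq\bar\rho(n)$ and $N\geq1$,
$$
\hZ_n>0\ \text{a.s.},\qquad \bbE[\hZ_n]=Z_n,\qquad \bbE[(\hZ_n-Z_n)^2]\leq C(n)\frac{\rho^{2-\eta}}{N}.
$$
The expected work is at most $C(n)\rho^{-\eta}(N+\rho^{-d})$.
\end{theorem}

\begin{theorem}\label{thm:long}
Assume (A1-4). There are $C<\infty$ and $\bar\rho>0$ such that, for all $n\geq1$, $\rho\leq\bar\rho$ and $N\geq1$,
$$
\hZ_n>0\ \text{a.s.},\qquad \bbE[\hZ_n]=Z_n,\qquad
\bbE\Big[\Big(\frac{\hZ_n}{Z_n}-1\Big)^2\Big]\leq\Big(1+\frac{C\rho^{2-\eta}}{N}\Big)^n-1 .
$$
The expected work up to time $n$ is at most $C\rho^{-\eta}\big(nN+\rho^{-d}\min\{n,\rho^{-m/s}\}\big)$.
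\end{theorem}

The work bounds follow from \eqref{eq:work}. The other assertions are proved in Appendix \ref{app:upper}. Now define
$$
\cC(n,\varepsilon)=n+\min\big\{(n/\varepsilon)^{2D/(D+2)},\; n\,(n/\varepsilon^2)^{d/(d+2)}\big\}.
$$

\begin{theorem}\label{thm:lower}
Fix $s\geq0$, $\mathsf Y=[0,1]^m$ and any diffusion satisfying (A1) and (A3). There is a $C$ such that the following holds for all $n\geq1$ and $\varepsilon\in(0,1/4]$. Suppose that a randomized algorithm estimates $Z_n$ with relative MSE at most $\varepsilon^2$, for all data and all observation densities satisfying (A2) and (A4). Then its expected work is at least $\cC(n,\varepsilon)/C$ on some such input.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The algorithm in this theorem may be adaptive, biased and offline, and it may know $P$ exactly.

\subsection{Cost Analysis}

\begin{cor}\label{cor:cost}
Let $\eta>0$ and $\varepsilon\in(0,1]$. Under (A1-2), a positive unbiased estimate of $Z_n$ with MSE at most $\varepsilon^2$ can be computed with expected work $C(n)\varepsilon^{-2d/(d+2)-\eta}$. Under (A1-4), positive unbiased estimates of $Z_1,\dots,Z_n$, each with relative MSE at most $\varepsilon^2$, can be computed online with expected work $C(n/\varepsilon)^\eta\,\cC(n,\varepsilon)$.
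\end{cor}

\begin{proof}
For the first claim, take $\rho=\min\{\bar\rho(n),\varepsilon^{2/(d+2)}\}$ and $N=\lceil C(n)\rho^{2-\eta}\varepsilon^{-2}\rceil$ in Theorem \ref{thm:fixed}. For the second, put
\begin{equation}\label{eq:phi}
\Phi(\rho)=\rho^{-d}\min\{n,\rho^{-m/s}\},\qquad
\rho_*=\min\big\{(\varepsilon/n)^{2/(D+2)},(\varepsilon^2/n)^{1/(d+2)}\big\}.
\end{equation}
The decreasing function $\Phi$ meets the increasing function $\rho\mapsto n^2\rho^2/\varepsilon^2$ at $\rho_*$, and
\begin{equation}\label{eq:cross}
\Phi(\rho_*)=n^2\rho_*^2/\varepsilon^2=\cC(n,\varepsilon)-n .
\end{equation}
Take $\rho=\min\{\bar\rho,\rho_*\}$ and $N=\lceil2Cn\rho^{2-\eta}\varepsilon^{-2}\rceil$ in Theorem \ref{thm:long}. The relative MSE is at most $e^{\varepsilon^2/2}-1\leq\varepsilon^2$. The work is at most $C\rho_*^{-2\eta}\cC(n,\varepsilon)$, and $\rho_*^{-1}\leq n/\varepsilon$. In both claims it remains to replace $\eta$ by $\eta/2$.
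\end{proof}

Three cases illustrate the result. In each we omit the factor $(n/\varepsilon)^\eta$.
\begin{itemize}
\item With no regularity in $y$, the work is $n^{2-2/(d+2)}\varepsilon^{-2d/(d+2)}$.
\item If $d=m=s=1$, as for Laplace noise, it is $\min\{n/\varepsilon,\,n^{4/3}\varepsilon^{-2/3}\}$.
\item If $G$ is smooth in $y$, then $s$ may be taken arbitrarily large and the work is $n+(n/\varepsilon)^{2d/(d+2)}$. This covers a Lipschitz function of the state observed in Gaussian noise, with data in a fixed bounded set.
\end{itemize}

\begin{rem}
The upper and lower bounds differ by the factor $(n/\varepsilon)^\eta$. The lower bound is a worst-case statement, and particular densities or data may be easier. Our constants grow quickly with $d$ and $1/\eta$, and we make no claim about practical performance. Theorem \ref{thm:long} shows that the estimation problem does not require sample sizes linear in $n$. It does not decide the conjecture of \cite{jkoz} for the particular estimates studied there.
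\end{rem}

\appendix

\section{Set Up}

\subsection{Basic Notations}

For a signed measure $\mu=\mu^+-\mu^-$ write $\|\mu\|_V=|\mu|(V)$. For $R\in[1,\infty]$, let $a_R$ and $b_R$ be the compositions of $a$ and $b$ with the projection onto the ball $\{|x|\leq R\}$. Let $\cL_R$ and $P^R_\tau$ be the generator and semigroup of the resulting diffusion, and put $P^R=P^R_1$. This diffusion agrees with $X$ until it leaves the ball, and $X$ does not explode. Hence $P^Rf\to Pf$ pointwise as $R\to\infty$, for bounded measurable $f$.

By It\^o's formula and Fatou's lemma, smooth positive functions $U_\tau(x)$ with $(\partial_\tau+\cL_R)U_\tau\leq CU_\tau$ satisfy $P^R_{\tau'-\tau}U_{\tau'}\leq e^{C(\tau'-\tau)}U_\tau$ for $\tau\leq\tau'$. Since $|a_R(x)|+|b_R(x)|\leq C\br{x}$, this applies to each fixed power of $\br{x}$, uniformly in $R$.

Under (A3), with $V=e^{\br{\cdot}/2}$, differentiation gives
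$$
\cL_RV^i\leq\big(C-\min\{|x|,R\}/C\big)V^i,\qquad i\in\{1,2\}.
$$
So there is a $C_1\geq1$ such that $\cL_RV\leq-\theta V+e^{C_1\theta}$ whenever $\theta\geq1$ and $R\geq C_1\theta$. For such $\theta$ and $R$,
\begin{equation}\label{eq:U}
U_\tau=e^{-\theta(1-\tau)}V+e^{C_1\theta}\quad\text{satisfies}\quad(\partial_\tau+\cL_R)U_\tau\leq U_\tau,\qquad 0\leq\tau\leq1 .
\end{equation}
Taking $R=\infty$ and $\theta$ large shows that $PV(x)/V(x)\to0$ as $|x|\to\infty$.

\subsection{Two Known Results}

The first is the parametrix expansion \cite[Chapter 1]{friedman}; see also \cite{bk}. Consider a diffusion with bounded Lipschitz drift $a$ and bounded, Lipschitz, uniformly positive definite diffusion matrix $A$. Let $g(\tau,B,v)$ be the $\mathcal N(0,\tau B)$ density at $v$, and put
\begin{align*}
K^0_\tau(x,x')&=g(\tau,A(x'),x-x'),\\
K^1_\tau(x,x')&=\Big[\tfrac12\big(A(x)-A(x')\big):\nabla_v^2g+a(x)\cdot\nabla_vg\Big](\tau,A(x'),x-x').
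\end{align*}
Then, for bounded measurable $f$, its semigroup is given by
\begin{equation}\label{eq:par}
P_tf(z_0)=\sum_{i\geq0}\ \int_{\tau_0+\dots+\tau_i=t}\int\prod_{l=0}^iK^{l\wedge1}_{\tau_l}(z_l,z_{l+1})\,f(z_{i+1})\,dz_{1:i+1}\,d\tau_{1:i}.
\end{equation}
The times are positive. For $i=0$ there is no time integral and $\tau_0=t$.

The second is a two-sided Gaussian bound \cite{dm,mpz}. Under (A1), if $b$ is bounded, then $P$ has a density $p$ with
\begin{equation}\label{eq:gauss}
C^{-1}e^{-C|x'-\Theta(x)|^2}\leq p(x,x')\leq Ce^{-|x'-\Theta(x)|^2/C},
\end{equation}
where $\Theta$ is the time-one flow of $\dot x=a(x)$.

\section{Normalizing Constant: Upper Bounds}\label{app:upper}

\subsection{One Step and the Fixed Horizon}

Let $\cF_k$ be generated by the algorithm up to time $k$. Put
$$
\xi_k=\mu_k-\mu_{k-1}Q_k,\qquad \bar w_k=\max_i|w_k^i|V_k(x_k^i),\qquad Q_{k,n}=Q_{k+1}\cdots Q_n .
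$$
Telescoping gives
\begin{equation}\label{eq:tel}
\hZ_n-Z_n=\sum_{k=1}^n\xi_k(Q_{k,n}1).
\end{equation}

\begin{lem}\label{lem:step}
For a suitable $C$, let
$$
B_k=C\rho^{1-\eta/2}\big(\bar w_{k-1}+\|\mu_{k-2}\|_{V_{k-2}}\big),
$$
with the last term omitted when $k=1$. Then $\bar w_k\leq B_k$ and $\|\xi_k\|_{V_k}\leq2B_k$. Moreover, for $|f|\leq V_k$,
$$
\bbE[\xi_k(f)\mid\cF_{k-1}]=0,\qquad\bbE[\xi_k(f)^2\mid\cF_{k-1}]\leq B_k^2/N .
$$
\end{lem}

\begin{proof}
Proposition \ref{prop:split}(ii) gives $|u^j_{k-1}|V_{k-1}(z_j)\leq\beta\|\mu_{k-2}\|_{V_{k-2}}$. So the sampler of $\mu_{k-1}$ satisfies
$$
|w|V_{k-1}(x)\leq2\bar w_{k-1}+C\beta^3\|\mu_{k-2}\|_{V_{k-2}} .
$$
By \eqref{eq:id}, the sampler of $Q_k-\wt Q_k$ satisfies $|w'|V_k(x')\leq C\beta^3\rho V_{k-1}(x)$. As $\beta^6=C\rho^{-\eta/2}$, we get $\bar w_k\leq B_k$. Given $\cF_{k-1}$, the measures $w_k^i\delta_{x_k^i}$ are i.i.d.\ with mean $\mu_{k-1}(Q_k-\wt Q_k)$, and $\xi_k$ is their centred average. The other claims follow.
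\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We are in case (F), where $Q_kV_k\leq CV_{k-1}$. Hence $\|\mu_k\|_{V_k}\leq C\|\mu_{k-1}\|_{V_{k-1}}+2B_k$, and induction gives $B_k\leq C(n)\rho^{1-\eta/2}$ for $k\leq n$. Also $Q_{k,n}1\leq c^nV_k$. The terms of \eqref{eq:tel} are thus bounded martingale differences, and Lemma \ref{lem:step} gives the mean and the variance. It also gives $|\hZ_n-Z_n|\leq C(n)\rho^{1-\eta/2}$ almost surely. By ellipticity,
$$
Z_n\geq c^{-n}\,\mathbb P(X_1\in\sI,\dots,X_n\in\sI)>0 .
$$
So $\hZ_n>0$ when $\rho$ is small enough.
\end{proof}

\subsection{An Invariant Cone}

We now work in case (L). For constants $\Lambda\geq1$ and $\vartheta\in(0,1/4]$, let $\cK$ be the set of signed measures with
$$
\mu^+(\sI)>0,\qquad\mu^+(V)\leq\Lambda\,\mu^+(\sI),\qquad\mu^-(V)\leq\vartheta\,\mu^+(\sI).
$$
Each $\mu\in\cK$ has $\mu(1)\geq\mu^+(\sI)/2>0$.

\begin{prop}\label{prop:cone}
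Assume (A1-3). One can choose $\Lambda\geq\sup_\sI V$, $\vartheta$ and $\gamma\in(0,1]$ so that the following holds for every $k$. If $\mu\in\cK$ and
$$
\|\mu'-\mu Q_k\|_V\leq\tfrac18\vartheta\gamma\,\mu^+(\sI),
$$
then $\mu'\in\cK$ and $\mu'^+(\sI)\geq\frac\gamma2\mu^+(\sI)$.
\end{prop}

\begin{proof}
By \eqref{eq:gauss} there is a continuous $\underline p>0$ with $p(x,\cdot)\geq\underline p$ for $x\in\sI$. Put $\gamma=c^{-1}\int_\sI\underline p$, so that $Q_k(x,\sI)\geq\gamma$ for $x\in\sI$. Choose a ball $\mathsf B$ outside which $cPV\leq\gamma V/16$. By \eqref{eq:gauss}, there are a constant $C_2$ and a function $\bar p$ with $\int\bar pV<\infty$ such that
$$
cPV(x)\leq C_2Q_k(x,\sI),\qquad p(x,\cdot)\leq\bar p\qquad(x\in\mathsf B).
$$
Let $\Lambda=\max\{16C_2,\sup_\sI V\}$. By dominated convergence we may choose $\vartheta\leq\gamma/(4c)$ with
$$
c\int(\bar p-\underline p/\vartheta)^+V\leq\gamma/16 .
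$$

Normalize so that $\mu^+(\sI)=1$, and let $z=\mu^+Q_k(\sI)\geq\gamma$. First,
$$
(\mu Q_k)^+(V)\leq c\,\mu^+(PV)\leq\gamma\Lambda/16+C_2z\leq\Lambda z/8 .
$$
Next, $\mu P\geq(\underline p-\vartheta\bar p)\,dx'-(1_{\mathsf B^c}\mu^-)P$, and so
$$
(\mu Q_k)^-(V)\leq c\vartheta\int(\bar p-\underline p/\vartheta)^+V+\vartheta\gamma/16\leq\vartheta z/8 .
$$
Finally, $\mu Q_k(\sI)\geq z-c\vartheta\geq3z/4$. After a perturbation of norm at most $\vartheta z/8$ we have $\mu'^+(\sI)\geq z/2$, $\mu'^+(V)\leq\Lambda z/4$ and $\mu'^-(V)\leq\vartheta z/4$.
\end{proof}

Let $\pi_k=\delta_0Q_{0,k}/Z_k$ be the filter, and let $H_{k,n}=(Z_k/Z_n)\,Q_{k,n}1$. Then $H_{k,n}\pi_k$ is the law of $X_k$ given $y_{1:n}$.

\begin{lem}\label{lem:stab}
Assume (A1-3). For $1\leq k\leq n$ we have $Z_k\geq Z_{k-1}/C$ and $H_{k,n}\leq CV$. The density of $H_{k,n}\pi_k$ is at least $1/C$ on $\sI$.
\end{lem}

\begin{proof}
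Since $\delta_0\in\cK$, Proposition \ref{prop:cone} gives $\pi_k\in\cK$ for all $k$. Hence $\pi_k(\sI)\geq1/\Lambda$ and $\pi_k(V)\leq\Lambda$. It follows that $\gamma/\Lambda\leq Z_k/Z_{k-1}\leq c$, and that $\pi_k$ has density at least $\underline p/(c^2\Lambda)$ on $\sI$.

The same proposition gives $\mu(H_{k,n})>0$ for every $\mu\in\cK$. For $k\geq1$ the filter has no atoms, so $\cK$ contains
$$
\pi_k-\frac{\vartheta}{\Lambda V(x)}\delta_x\quad(x\in\bbR^d)\qquad\text{and}\qquad\delta_x-\frac\vartheta\Lambda\pi_k\quad(x\in\sI).
$$
Since $\pi_k(H_{k,n})=1$, we get $H_{k,n}\leq\Lambda V/\vartheta$ everywhere and $H_{k,n}\geq\vartheta/\Lambda$ on $\sI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
We show by induction that, almost surely,
$$
\mu_k\in\cK,\qquad\bar w_k\leq V(0)\mu_k^+(\sI),\qquad\mu_k^+(\sI)\geq\tfrac\gamma2\mu_{k-1}^+(\sI).
$$
The first two statements hold at $k=0$, where the third is not needed. Suppose they hold before time $k$. Then
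\begin{equation}\label{eq:Bk}
B_k\leq C\rho^{1-\eta/2}\mu_{k-1}^+(\sI)\leq2C\rho^{1-\eta/2}\hZ_{k-1},
\end{equation}
with $C$ independent of $k$. Choose $\bar\rho$ so that $2C\bar\rho^{1-\eta/2}\leq\vartheta\gamma/8$. Lemma \ref{lem:step} and Proposition \ref{prop:cone} give the first and third statements at time $k$. They also give $\bar w_k\leq B_k\leq\mu_k^+(\sI)$. This completes the induction, and in particular $\hZ_k>0$.

By \eqref{eq:tel},
$$
\frac{\hZ_n}{Z_n}=1+\sum_{k=1}^n\frac{\xi_k(H_{k,n})}{Z_k}.
$$
The summands are bounded martingale differences, so $\hZ_n$ is unbiased. Let $\mathcal E_k=\bbE[(\hZ_k/Z_k)^2]$. Lemmas \ref{lem:step} and \ref{lem:stab}, together with \eqref{eq:Bk}, give
$$
\mathcal E_n\leq1+\frac{C\rho^{2-\eta}}{N}\sum_{k=0}^{n-1}\mathcal E_k\qquad\text{for every }n .
$$
As $\mathcal E_0=1$, induction yields $\mathcal E_n\leq(1+C\rho^{2-\eta}/N)^n$.
\end{proof}

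\section{Normalizing Constant: Lower Bound}\label{app:lower}

\begin{lem}\label{lem:sperner}
Let $F:\{-1,1\}^S\to\bbR$ increase by at least $\Delta>0$ whenever one coordinate changes from $-1$ to $1$. Consider an algorithm in which each operation reveals at most one coordinate of $\sigma$. Suppose that it estimates $e^{F(\sigma)}$ with relative MSE at most $\varepsilon^2\leq1/16$ for every $\sigma$. If
\begin{equation}\label{eq:cond}
(1+8\varepsilon/\Delta)\sqrt{2/S}\leq1/4,
\end{equation}
then its expected work is at least $S/4$ for some $\sigma$.
\end{lem}

\begin{proof}
Take $\sigma$ uniform. Call a run successful if the output is positive and its logarithm is within $4\varepsilon$ of $F(\sigma)$. By Chebyshev's inequality, this has probability at least $3/4$.

Condition on the random numbers and the answers in a run that reveals at most $S/2$ coordinates. The other $S'\geq S/2$ coordinates remain uniform. The preimage under $F$ of a half-open interval of length $\Delta$ is an antichain. By Sperner's theorem, its conditional probability is at most $2^{-S'}\binom{S'}{\lfloor S'/2\rfloor}\leq\sqrt{2/S}$. An interval of length $8\varepsilon$ is covered by at most $1+8\varepsilon/\Delta$ such intervals. The conditional probability of success is therefore at most $1/4$. Hence more than $S/2$ coordinates are revealed with probability at least $1/2$.
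\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a smooth non-zero $\psi\geq0$ supported in $(0,1)^d$. Fix also a smooth $\chi$ supported in $(0,1)^m$, with integral zero and value $1$ at the centre. Below, $c_1,c_2,c_3$ are small positive constants.

First take $G(x,y)=1+c_1\chi(y)$, and let $\sigma_k$ decide whether $y_k$ is the origin or the centre of $\mathsf Y$. For all large $n$, Lemma \ref{lem:sperner} applies with $S=n$ and $\Delta=\log(1+c_1)$. Every algorithm performs at least one operation, so the work is at least $n/C$ for all $n$.

By \eqref{eq:cross}, it remains to prove the bound $\Phi(\rho_*)/C$. Let $1/h$ be a positive integer and $J=\lfloor\min\{n,h^{-m/s}\}\rfloor$. Divide $\sI$ into cubes of side $h$, and put a rescaled copy $\psi_i$ of $\psi$ on each. Take $J$ cubes in $\mathsf Y$ of side $1/\lceil J^{1/m}\rceil$ with disjoint interiors, and put a rescaled copy $\chi_j$ of $\chi$ on each. Let the data run cyclically through the centres $v_j$ of these cubes. Define
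$$
G^\sigma(x,y)=1+c_1h\sum_{i,j}\sigma_{ij}\psi_i(x)\chi_j(y),\qquad\sigma\in[-1,1]^S,\quad S=Jh^{-d}.
$$
Then $\Phi(h)/2\leq S\leq\Phi(h)$. If $s>0$, the cubes in $\mathsf Y$ have side at least $h^{1/s}/2$. So for small $c_1$, every $G^\sigma$ is a probability density in $y$ and satisfies (A2) and (A4). One evaluation of $G^\sigma$ reveals at most one coordinate of $\sigma$.

By Lemma \ref{lem:stab}, uniformly in $\sigma$,
$$
\frac{\partial\log Z_n}{\partial\sigma_{ij}}=\sum_{k:\,y_k=v_j}\int\frac{c_1h\psi_i}{G_k^\sigma}H_{k,n}\,d\pi_k\ \geq\ c_2\frac nJh^{d+1}=\frac{c_2nh}{S}=:\Delta .
$$
For $h\geq\rho_*$, \eqref{eq:cross} gives $S\leq\Phi(\rho_*)=n^2\rho_*^2/\varepsilon^2$. The left side of \eqref{eq:cond} is then at most
$$
\sqrt{2/S}+\frac{8\sqrt2}{c_2}\,\frac{\rho_*}{h}.
$$
Choose $c_3\leq1$ with $8\sqrt2c_3/c_2\leq1/8$. If $c_3/\rho_*<128$, then $\Phi(\rho_*)\leq Cn$ and the first bound suffices. Otherwise take $1/h=\lfloor c_3/\rho_*\rfloor$. Then $S\geq128$, so \eqref{eq:cond} holds and the work is at least $\Phi(h)/8$. As $h\leq2\rho_*/c_3$, this is at least $\Phi(\rho_*)/C$.
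\end{proof}

\section{Construction of the Splitting}\label{app:split}

We treat truncated coefficients over a short time, then over a time of order one, and finally remove the truncation. In the first two subsections $1\leq R'\leq R<\infty$, and we write $P_\tau$, $a$ and $A$ for $P_\tau^{R'}$, $a_{R'}$ and $b_{R'}b_{R'}^T$. Thus $|a|\leq CR$, $c^{-1}I\leq A\leq CR^2I$, and both $a$ and $A$ are $CR$-Lipschitz. Constants do not depend on $R$ or $R'$. A \emph{mesh} is a number $h\in\{1,\frac12,\frac14,\dots\}$, and an \emph{$h$-cell} is a half-open cube of the lattice $h\mathbb Z^d$.

\subsection{Short Times}

\begin{lem}\label{lem:short}
Fix $\alpha\in(0,1/4]$. There are $c_0\in(0,1]$ and $C$, depending on $\alpha$, with the following property. Let $h$ be a mesh, let
$$
0<t\leq t_0(h):=c_0R^{-(d+2)/\alpha}h^\alpha,
$$
and let $\Omega=[-\omega,\omega)^d$ for a positive integer $\omega\geq\log(1/h)$. There is a signed kernel $S^h$, whose density is constant on products of $h$-cells and vanishes outside $\Omega\times\Omega$, such that:
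\begin{itemize}
\item[(a)] $P_t$ and $S^h$ have samplers of cost $C$ with $|w|e^{2|x'-x|}\leq2/t$.
\item[(b)] $1_\Omega P_t1_\Omega-S^h$ has a sampler of cost $C$ with $|w|e^{2|x'-x|}\leq2h^{1-2\alpha}/t$.
\item[(c)] The matrix of $S^h$ on the $h$-cells of $\Omega$ can be multiplied by a vector, on either side, with work $CR^{2d^2}\omega^{d+1}h^{-d-(d^2+3)\alpha}$.
\end{itemize}
\end{lem}

\begin{proof}
\textbf{Gaussian bounds.} Note that $R^2t\leq1$. For $\tau\leq t$ define a probability density and an envelope by
$$
\phi_\tau(v)=(2R\sqrt\tau)^{-d}e^{-|v|_1/(R\sqrt\tau)},\qquad\bar\phi_\tau(v)=\phi_\tau(v)e^{-3|v|}.
$$
Let $(2c)^{-1}I\leq B\leq CR^2I$. A derivative of $g$ of order $k$ in $v$ equals $\tau^{-k/2}g$ times a polynomial in $(\tau B)^{-1/2}v$ with bounded coefficients. The operator $\tau\partial_\tau$ preserves this form. So does differentiation in an entry of $B$, which acts as a constant multiple of $\tau$ times a second derivative in $v$. Each such expression is bounded by $C\tau^{-(d+k)/2}\exp(-|v|^2/(CR^2\tau))$.

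A Gaussian tail is dominated by any exponential tail, and $|v|\leq|v|/(R\sqrt\tau)$. Hence, for $\tau'\in[\tau/2,\tau]$ and $|v'-v|\leq\sqrt{d\tau}$, derivatives of fixed orders $i,i',k$ satisfy
\begin{equation}\label{eq:der}
\Big(1+\frac{|v|}{R\sqrt\tau}\Big)\big|\tau^i\partial_\tau^i\partial_B^{i'}\partial_v^kg(\tau',B,v')\big|\leq CR^d\tau^{-k/2}\bar\phi_\tau(v).
\end{equation}
Since $|A(x)-A(x')|\leq CR|x-x'|$, it follows that $|K^\iota_\tau(x,x')|\leq CR^{d+2}\tau^{-1/2}\bar\phi_\tau(x-x')$ for $\iota\in\{0,1\}$.

\smallskip
\textbf{The approximation.} Let $i_0=\lceil\alpha^{-2}\rceil$ and $\zeta=h^{\alpha/(i_0+1)}$. Put $\wt K^\iota_\tau(x,x')=0$ if $\tau\leq h^2$ or if one of $x,x'$ lies outside $2\Omega$. Otherwise obtain $\wt K^\iota_\tau$ from $K^\iota_\tau$ by two changes.

First, replace $x$ and $x'$ by the centres $[x]$ and $[x']$ of their $h$-cells. This moves $x-x'$ by at most $\sqrt dh\leq\sqrt{d\tau}$, and moves the values of $a$ and $A$ by at most $CRh$. By \eqref{eq:der}, the mean value theorem and $R\sqrt\tau\leq1$, the error is at most $CR^{d+2}h\tau^{-1}\bar\phi_\tau(x-x')$.

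Second, replace $g$ and its $v$-derivatives by their Taylor polynomials in $(\tau,B)$, of degree $\lceil(i_0+1)/\alpha\rceil$, about $(\tau_*,B_*)$. Here $\tau_*$ is the largest number $h^2(1+\zeta)^l$, $l\geq0$, below $\tau$. The matrix $B_*$ is $A([x'])$ with each entry rounded to the nearest multiple of $\zeta/(cd)$, so that $B_*\geq(2c)^{-1}I$. By \eqref{eq:der} and the choice of degree, the error is at most $CR^{d+2}h\tau^{-1/2}\bar\phi_\tau(x-x')$.

Now use $\min\{1,h/\sqrt\tau\}\leq(h/\sqrt\tau)^{1-2\alpha}$. For some $C_3$ and all $\tau\leq t$ we obtain
\begin{equation}\label{eq:K}
|K^\iota_\tau|,\,|\wt K^\iota_\tau|\leq C_3R^{d+2}\tau^{\alpha-1}\bar\phi_\tau,\qquad
|K^\iota_\tau-\wt K^\iota_\tau|\leq C_3R^{d+2}h^{1-2\alpha}\tau^{\alpha-1}\bar\phi_\tau,
\end{equation}
where the second bound holds on $2\Omega\times2\Omega$. Define $S^h$ by the series \eqref{eq:par} with $\wt K$ in place of $K$, keeping the terms $i\leq i_0$ and restricting both end points to $\Omega$.

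\smallskip
\textbf{Samplers.} Draw $i\geq0$ with probability $2^{-i-1}$. Draw $(\tau_0,\dots,\tau_i)/t$ from the Dirichlet law with all parameters $\alpha$. Starting from $z_0=x$, draw independent increments $z_{l+1}-z_l$ from $\phi_{\tau_l}$. Return $x'=z_{i+1}$ and
$$
w=2^{i+1}\frac{\Gamma(\alpha)^{i+1}t^{(i+1)\alpha-1}}{\Gamma((i+1)\alpha)}\prod_{l=0}^i\frac{K^{l\wedge1}_{\tau_l}(z_l,z_{l+1})}{\tau_l^{\alpha-1}\phi_{\tau_l}(z_{l+1}-z_l)} .
$$
By \eqref{eq:par} this is a sampler for $P_t$. Its cost is bounded, because a Gamma variable can be drawn with bounded expected work. Choose $c_0$ so that $2C_3R^{d+2}\Gamma(\alpha)t^\alpha\leq h^{\alpha^2}/2$. Let $\ell=\sum_l|z_{l+1}-z_l|$ be the length of the path. Since $1/\Gamma\leq2$ on $(0,\infty)$, \eqref{eq:K} gives
\begin{equation}\label{eq:w}
|w|\leq2t^{-1}(h^{\alpha^2}/2)^{i+1}e^{-3\ell}.
\end{equation}
The same path gives a weight $\wt w$ for $S^h$ with the same bound. This proves (a).

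For (b), use the weight $w-\wt w$ when $x,x'\in\Omega$, and zero otherwise. If $i>i_0$, then $\wt w=0$ and $h^{\alpha^2(i+1)}\leq h$. If the path leaves $2\Omega$, then $\wt w=0$ and $e^{-\ell}\leq e^{-\omega}\leq h$. In the remaining case, change the factors one at a time and use \eqref{eq:K}, which gives
$$
|w-\wt w|\leq2t^{-1}(i+1)2^{-i-1}h^{1-2\alpha}e^{-3\ell}.
$$

\smallskip
\textbf{Multiplication.} By construction $\wt K^\iota_\tau=\sum_k\varphi_k(\tau)\wt K^{\iota,k}$, with at most $C\zeta^{-1}\log(2/h)$ terms. Each $\varphi_k$ is a polynomial of bounded degree on one interval and is zero elsewhere. Separate the possible values of $B_*$ and the Taylor monomials. Then each $\wt K^{\iota,k}$ is a sum of at most $C(R^2/\zeta)^{d^2}$ kernels
$$
f_1([x])\,f_2([x]-[x'])\,f_3([x']),
$$
whose factors can be evaluated with bounded work. The fast Fourier transform applies such a kernel, on either side, with work $C(\omega/h)^d\log(2\omega/h)$. Finally,
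$$
S^h=\sum_{i\leq i_0}\ \sum_{k_0,\dots,k_i}(\varphi_{k_0}*\dots*\varphi_{k_i})(t)\;1_\Omega\wt K^{0,k_0}\wt K^{1,k_1}\cdots\wt K^{1,k_i}1_\Omega .
$$
There are at most $C(\zeta^{-1}\log(2/h))^{i_0+1}\leq Ch^{-2\alpha}$ terms. Each convolution is a piecewise polynomial of bounded degree with boundedly many pieces, and is computed exactly with bounded work. Multiplying these counts gives (c).
\end{proof}

\subsection{Reducing the Rank}

Fix $C_*\geq1$. Call a family $(U_\tau)_{0\leq\tau\leq T}$ of positive functions \emph{admissible} if, for all $x,x'$ and $\tau\leq\tau'$,
$$
U_\tau(x')\leq C_*e^{|x'-x|}U_\tau(x),\qquad P^{R'}_{\tau'-\tau}U_{\tau'}\leq e^{C_*(\tau'-\tau)}U_\tau,\qquad U_{\tau'}\leq e^{R'(\tau'-\tau)}U_\tau .
$$
From now on the constants $C$ may depend on $C_*$. The exponents of $R$ do not.

\begin{prop}\label{prop:rank}
For $\eta\in(0,1]$ there is a $\kappa=\kappa(d,\eta)$ with the following property. Let $T\in[1/R,1]$ and $\rho\in(0,1]$. The conclusions of Proposition \ref{prop:split} hold for $P^{R'}_T$ with $\beta=CR^\kappa\rho^{-\eta}$, with $(V_{k-1},V_k)$ replaced by $(U_0,U_T)$, and with (iii) restricted to $|x|\leq R$. The same kernel and samplers work for all admissible families.
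\end{prop}

\begin{proof}
Let $J\geq4d+2$ be an integer and $h$ a mesh, both to be chosen at the end. Put
$$
\alpha=J^{-2},\qquad M=\lceil1/t_0(h)\rceil,\qquad t=\frac{T}{JM},\qquad\omega=\big\lceil2R+JM\log(2/t)+\log(1/h)\big\rceil .
$$
Let $H\geq h$ be the largest mesh not exceeding $h^{(4d+2)/J}$. Lemma \ref{lem:short} applies to both $h$ and $H$, with this $t$ and $\Omega$. Write $S=S^h$ and $\bar P=1_\Omega P_t1_\Omega$.

In this proof, $\mathsf b$ denotes a quantity of the form $CR^{\kappa'}h^{-\kappa''/J}$ which may grow from line to line. Here $\kappa'$ depends only on $(d,J)$, and $\kappa''$ only on $d$. Each of $M$, $t^{-J}$, $\omega$ and $H^{-d}$ is at most $\mathsf b$, and a multiplication by $S$ takes work $\mathsf bh^{-d}$. We use the submultiplicative norm
$$
\|K\|=\sup_x\int|K|(x,dx')e^{|x'-x|}.
$$
A sampler has \emph{size} $B$ if $|w|e^{|x'-x|}\leq B$. This implies $\|K\|\leq B$.

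\smallskip
\textbf{Leaving the box.} Let $|x|\leq R$. To sample $P_T-\bar P^{JM}$ at $x$, run the sampler of $P_t$ for $JM$ steps, and keep the weight only if one of the returned points is outside $\Omega$. In that event the displacements add up to at least $\omega-R$. The size is therefore at most $(2/t)^{JM}e^{R-\omega}\leq he^{-R}$. By admissibility,
\begin{equation}\label{eq:exit}
|w|U_T(x')\leq C_*hU_0(x).
\end{equation}

\smallskip
\textbf{A power of $S$ is nearly of low rank.} For $x\in\Omega$, let $\Pi(x,\cdot)$ be the uniform law on the $H$-cell of $x$. Put $\Pi(x,\cdot)=0$ for other $x$, and let $F=S-\Pi S$. Since $\Pi S^H=S^H$, Lemma \ref{lem:short}(b) for the two meshes gives
$$
\|F\|\leq(1+\|\Pi\|)\,\|S-S^H\|\leq CH^{1/2}/t .
$$
So $\|F^i\|\leq\mathsf b$ for $i\leq J$, and $\|F^J\|\leq\mathsf bh^{2d+1}$. Telescoping gives
$$
S^J=L+F^J,\qquad L=\sum_{i=0}^{J-1}F^i\,\Pi\,S^{J-i}.
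$$
Index the pairs $(i,\mathsf c)$, with $0\leq i<J$ and $\mathsf c$ an $H$-cell of $\Omega$, by $j=1,\dots,r$. Then $r\leq\mathsf b$ and
$$
L(x,\cdot)=\sum_{j=1}^rf_j(x)\lambda_j,\qquad f_j=F^i1_{\mathsf c},\qquad\lambda_j=\mathrm{Unif}(\mathsf c)\,S^{J-i}.
$$
Let $z_j$ be the centre of $\mathsf c$. By Lemma \ref{lem:short}(c), all the $f_j$ and $\lambda_j$ can be tabulated on the $h$-cells with work $\mathsf bh^{-d}$. So can all the functions $L^if_j$ with $i<M$. We take
$$
\wt P=L^M,\qquad e_j=L^{M-1}f_j .
$$

\smallskip
\textbf{The remainder over one block.} Put
$$
E=\bar P^J-L=\sum_{i=0}^{J-1}\bar P^{\,i}(\bar P-S)S^{J-1-i}+F^J .
$$
By Lemma \ref{lem:short}, each term of the sum has a sampler of cost $C$ and size $(2/t)^Jh^{1-2\alpha}\leq\mathsf bh$.

To sample $F^J$ at $x$, return weight zero with probability $1-h^d$. Otherwise compute the whole row $F^J(x,\cdot)$ with work $\mathsf bh^{-d}$, and draw $x'$ uniformly from $\Omega$. The weight is $h^{-d}(2\omega)^d$ times the density of the row at $x'$. This density is constant on $h$-cells, so its modulus is at most $Ch^{-d}\|F^J\|e^{-|x'-x|}$. Hence $F^J$, and therefore $E$, has a sampler of cost $\mathsf b$ and size $\mathsf bh$.

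\smallskip
\textbf{Powers of $L$.} Write $W_k=U_{kT/M}$ for $0\leq k\leq M$. As $M\geq R$, we have $W_{k+1}\leq eW_k$. From $L=\bar P^J-E$ and $0\leq\bar P^J\leq P_{T/M}$ we get
$$
|L|W_{k+1}\leq(e^{C_*/M}+\mathsf bh)W_k .
$$
Suppose that $M\mathsf bh\leq1$. Then $|L^i|W_{k+i}\leq CW_k$ whenever $k+i\leq M$. The bound on the powers of $F$ gives $|f_j|\,W_k(z_j)\leq\mathsf bW_k$ for every $k$. Therefore
$$
|L^{i-1}f_j|\,W_{k+i}(z_j)\leq\mathsf bW_k\qquad(i\geq1,\ k+i\leq M).
$$
By Lemma \ref{lem:short}(a), $\lambda_j$ has a sampler of cost $C$ with $|w|W_k(x')\leq\mathsf bW_k(z_j)$ for every $k$. This proves (ii) with $\mathsf b$ in place of $\beta$. It also shows that $L^i(x,\cdot)=\sum_j(L^{i-1}f_j)(x)\lambda_j$ has a sampler of cost $\mathsf b$ with $|w|W_{k+i}(x')\leq\mathsf bW_k(x)$.

\smallskip
\textbf{The full remainder.} Expand $\bar P^{JM}-\wt P=(L+E)^M-L^M$ into words of length $M$ in $L$ and $E$. Choose a word by making each letter $E$ with probability $1/(2M)$, independently. If no $E$ occurs, return weight zero. Otherwise sample the word, treating each maximal run of $L$'s as one factor, and divide by the probability of the word.

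A word with $k\geq1$ letters $E$ has probability at least $\frac12(2M)^{-k}$ and at most $k+1$ runs of $L$'s. So
$$
|w|U_T(x')\leq2\mathsf b\,(2M\mathsf b^2h)^k\,U_0(x).
$$
If $2M\mathsf b^2h\leq1$, the right side is largest at $k=1$. Combining this with \eqref{eq:exit} and enlarging $\mathsf b$, we obtain a sampler for $P_T-\wt P$ on $\{|x|\leq R\}$. It has cost $\mathsf b$ and satisfies $|w|U_T(x')\leq\mathsf bh\,U_0(x)$.

\smallskip
\textbf{Parameters.} Fix one $\mathsf b=CR^{\kappa'}h^{-\kappa''/J}\geq2$ that covers all the bounds above, and for which $\mathsf bh\leq1$ implies the two smallness conditions. Choose $J\geq\max\{4d+2,\,2(d+1)\kappa''/\eta\}$, which is possible because $\kappa''$ does not depend on $J$. Let $h$ be the largest mesh with $\mathsf bh\leq\rho$. Then
$$
h^{-1}\leq CR^{2\kappa'}\rho^{-1-2\kappa''/J},\qquad\mathsf b\leq CR^{2\kappa'}\rho^{-2\kappa''/J}.
$$
Hence $\mathsf b\leq CR^\kappa\rho^{-\eta}$ and $\mathsf bh^{-d}\leq CR^\kappa\rho^{-d-\eta}$, with $\kappa=2(d+1)\kappa'$.
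\end{proof}

\subsection{Removing the Truncation}

From here $P$ again denotes the kernel of the original diffusion. Let $V$ be any of the weights $V_k$ of case (F) or (L). Then $V(x')\leq Ce^{|x'-x|/2}V(x)$. By Appendix A we can fix $C_*$ so that the constant families $V$ and $V^2$ are admissible for every $R'$. In case (L) we can also require this of the family \eqref{eq:U}, whenever $R'\geq C_1\theta$.

\begin{lem}\label{lem:crude}
There is a $\kappa_1=\kappa_1(d)$ with the following property. For $R'\geq1$ and $T\in(0,1]$, the kernel $P_T^{R'}$ has a sampler of cost $C$ such that, for all $x$ and all admissible families,
$$
|w|U_T(x')\leq C\max\{R',1/T,\br{x}\}^{\kappa_1}U_0(x).
$$
\end{lem}

\begin{proof}
Given $x$, let $R$ be the maximum in the statement. Apply Proposition \ref{prop:rank} with $\eta=\rho=1$, and sample $\wt P+(P_T^{R'}-\wt P)$. The expected work, including the tables, is at most $CR^\kappa$. The weight satisfies $|w|U_T(x')\leq CR^{3\kappa}U_0(x)$. Carry out this procedure only with probability $R^{-\kappa}$, and then multiply the weight by $R^\kappa$. Otherwise return weight zero.
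\end{proof}

\begin{lem}\label{lem:tail}
Let $\nu\geq1$, and in case (F) let $q$ be large enough in terms of $d$ and $\nu$. For $R\geq1$, the kernel $P-P^R$ has a sampler of cost $C$ on $\{\br{x}^2\leq R\}$ with $|w|V(x')\leq CR^{-\nu}V(x)$.
\end{lem}

\begin{proof}
We first treat $P^{2R}-P^R$. Apply Lemma \ref{lem:short} with $\alpha=1/4$, $h=1$ and $2R$ in place of $R$. Take $M=\lceil1/t_0(1)\rceil\leq CR^{4(d+2)}$ and $t=1/M$. Then
$$
P^{2R}-P^R=\sum_{i=0}^{M-1}P^R_{it}\,(P^{2R}_t-P^R_t)\,P^{2R}_{1-(i+1)t}.
$$
Choose $i$ uniformly and sample the three factors in turn. Denote the successive points by $x,z,z',x'$ and the weights by $w_1,w_2,w_3$.

For the outer factors use Lemma \ref{lem:crude}, or the identity if the time is zero. With the families $V^2$ and $V$, and some $\kappa_2=\kappa_2(d)$,
$$
|w_1|V(z)^2\leq CR^{\kappa_2}V(x)^2,\qquad|w_3|V(x')\leq C(R\br{z'})^{\kappa_2}V(z').
$$
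For the middle factor, draw one path as in Lemma \ref{lem:short} and subtract its weights for the two sets of coefficients. By \eqref{eq:w}, $|w_2|\leq4Me^{-3\ell}$. Moreover $w_2=0$ unless the path has a vertex $z_*$ with $|z_*|>R$. Both $z$ and $z'$ are within distance $\ell$ of $z_*$, so
$$
\frac{\br{z'}^{\kappa_2}V(z')}{V(z)^2}\leq Ce^{2\ell}\,\frac{\br{z_*}^{\kappa_2}}{V(z_*)} .
$$
The total weight $w=Mw_1w_2w_3$ therefore satisfies
$$
|w|V(x')\leq CM^2R^{2\kappa_2}\,V(x)^2\sup_{|z_*|>R}\frac{\br{z_*}^{\kappa_2}}{V(z_*)}.
$$
Recall that $\br{x}\leq\sqrt R$. If $V=\br{\cdot}^{q'}$ with $q'\geq q\geq\kappa_2$, the right side is at most $CM^2R^{3\kappa_2-q/2}V(x)$. If $V=e^{\br{\cdot}/2}$, it is at most $CM^2R^{3\kappa_2}e^{(\sqrt R-R)/2}V(x)$. In both cases it is at most $CR^{-\nu}V(x)$.

Finally, $P-P^R=\sum_{l\geq0}(P^{2^{l+1}R}-P^{2^lR})$. Choose $l$ with probability $2^{-l-1}$. Since $2^{l+1}(2^lR)^{-\nu}\leq2R^{-\nu}$, the bound is preserved up to a constant.
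\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
Let $\kappa=\kappa(d,\eta/2)$, $\nu=\max\{1,2\kappa/\eta\}$ and $R_0=\rho^{-1/\nu}$. Apply Proposition \ref{prop:rank} with exponent $\eta/2$, $R'=R=R_0$ and $T=1$. The resulting $\beta$ is at most $C\rho^{-\eta}$. Let $\mathsf N$ be the union of the lattice cubes contained in $\{\br{x}^2\leq R_0\}$, and replace each $e_j$ by $1_{\mathsf N}e_j$. Since $V_k\leq V_{k-1}$, assertions (i) and (ii) hold. It remains to prove (iii).

If $x\in\mathsf N$, write $P-\wt P=(P^{R_0}-\wt P)+(P-P^{R_0})$. Proposition \ref{prop:rank} and Lemma \ref{lem:tail} give the required sampler, because $R_0^{-\nu}=\rho$.

If $x\notin\mathsf N$, then $\wt P(x,\cdot)=0$. Put $R=\br{x}^2$, so that $R\geq R_0/C$ and $R^{-\nu}\leq C\rho$. Write $P=P^R+(P-P^R)$. Lemma \ref{lem:tail} handles the second term, and we sample the first by Lemma \ref{lem:crude}.

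In case (F), take $q\geq2\kappa_1+2\nu$. Then
$$
|w|V_k(x')\leq CR^{\kappa_1}V_k(x)\leq CR^{-\nu}V_{k-1}(x).
$$
In case (L), suppose first that $\br{x}\geq C_1$. The family \eqref{eq:U} with $\theta=\br{x}^{1/2}$ is then admissible, and $U_1\geq V$. Hence
$$
|w|V(x')\leq CR^{\kappa_1}\big(e^{-\theta}V(x)+e^{C_1\theta}\big)\leq CR^{\kappa_1}e^{-\theta}V(x)\leq CR^{-\nu}V(x),
$$
where we used $V(x)=e^{\theta^2/2}$ and $R=\theta^4$. If $\br{x}<C_1$, then $R$ is bounded and the constant family $V$ gives the same bound. This proves (iii).
\end{proof}

\end{document}
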